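# The Optimal Coded Caching Trade-off with Heterogeneous Cache Sizes Is #P-Hard for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching in which the users differ only in their cache sizes. We prove that it is #P-hard, under Turing reductions, to decide exactly whether a given rational traffic volume is achievable with given rational cache fractions. In the limit of a large library this holds over all schemes, including nonlinear schemes that code across contents. It also holds with as many contents as users if the placement is uncoded, or if it codes each content separately.

## I. Introduction

Coded caching lowers the peak load of a shared link by letting one broadcast serve users who want different contents [1]. When $K$ users have equal caches and there are $N\ge K$ contents, the best trade-off under uncoded placement is a polygon with $K+1$ explicit corners [3], [4].

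Wang, Li, Tian and Liu [2] began the study of unequal caches. They asked what the fundamental bound becomes, which scheme reaches it, and whether the trade-off keeps an analytical form. For random placement with zero padding they found the traffic volume $\sum_i\prod_{j\le i}(1-q_j)$, where $q_1\le\dots\le q_K$ are the cached fractions of the library. They bounded its gap to the optimum by 12.

For the optimal trade-off, their questions have been answered only in special cases [6], [7], each time by a short formula. The input is just a list of $K$ numbers, and the optimum is a symmetric convex function of them. One might therefore expect a general formula.

We show that no efficiently computable formula exists unless all #P counting problems are easy. **In the large-library limit, comparing the optimal traffic volume with a given rational number is #P-hard, with no restriction on the scheme.** Under uncoded or content-wise placement, the same is true for $N=K$.

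There are two obstacles. First, the problem contains no graph or demand structure in which to encode a hard instance. We show that a pair of users with suitable cache sizes divides the system into two smaller systems, so $\ell$ nested pairs produce $2^\ell$ of them. Second, the reduction needs an exact converse over all schemes, and to our knowledge none is available in general even for equal caches. We prove one for these nested pairs and match it with uncoded placement and XOR delivery. The resulting optimal values count the solutions of the partition problem.

The result concerns exact computation with cache sizes written in binary. It does not rule out good approximations.

Section II gives the model. Section III reviews earlier work and introduces the nested pairs. Section IV proves the lower bound and constructs the matching scheme. Section V proves hardness, and Section VI lists open problems.

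## II. Model and Problem Statement

### A. Service Model

A server holds a library $\mathbf W=(W_1,\dots,W_N)$ of independent uniform contents of $F$ bits each. It reaches $K$ users over a shared error-free link.

In the placement phase, user $k$ stores a function $Z_k$ of the library with at most $q_kNF$ bits, where $q_k\in[0,1]$. In the delivery phase, the users reveal a demand $d\in[N]^K$, and the server broadcasts a function $X_d$ of the library with at most $RF$ bits. User $k$ must recover $W_{d_k}$ from $(X_d,Z_k)$. For every demand, the error probability must vanish as $F\to\infty$.

A placement is *content-wise* if $Z_k=(g_{k,1}(W_1),\dots,g_{k,N}(W_N))$ for some functions $g_{k,n}$. It is *uncoded* if these functions select subsets of bits. Delivery is always unrestricted.

### B. Problem Statement

**Definition 1** (Optimal traffic volumes). Let $R^*(q,N)$, $R_{\rm c}(q,N)$ and $R_{\rm u}(q,N)$ be the infima of the achievable $R$ under arbitrary, content-wise and uncoded placement, respectively. The large-library optimum is
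$$R_\infty(q)=\limsup_{N\to\infty}R^*(q,N).$$

**Definition 2** (Trade-off problem). The input is a list of rationals $q_1,\dots,q_K,R$ in binary. The task is to decide whether the optimal traffic volume is at most $R$. The three versions of the problem use $R_\infty(q)$, $R_{\rm c}(q,K)$ and $R_{\rm u}(q,K)$.

It is convenient to measure sizes in an arbitrary unit. A *tuple* $(w,v,e)$ consists of a content size $w>0$, a traffic volume $v$, and uncached amounts $e_k\in[0,w]$. It stands for
$$q_k=1-e_k/w,\qquad R=v/w.$$
The tuple is *achievable* if the optimal volume at $q$ is at most $R$. By memory sharing, the achievable tuples form a convex cone in each version.

## III. Preliminary and Motivation

### A. Related Works

One line of work designs schemes for unequal caches. Amiri, Yang and Gündüz [10] improve the delivery of [2] when users outnumber contents. Daniel and Yu [9] and Asadi, Ong and Johnson [8] give centralized schemes.

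A second line seeks exact trade-offs. Cao et al. [7] settle two users. The closest work to ours is by Ibrahim, Zewail and Yener [6]. They bound $R_{\rm u}$ from both sides by linear programs of exponential size. For $N\ge K$ they obtain closed forms when $K=3$, when $\sum_kq_k\le1$, and when $\sum_kq_k\ge K-1$. Our schemes belong to their class. Like Example 4 of [2], they put useful bits where padding would otherwise go.

A third line proves converses for coded placement. Yu, Maddah-Ali and Avestimehr [5] combine many broadcasts, hold some requests fixed, and condition on decoded contents. We use these ideas too. We also use the conditionally independent copy of Zhang and Yeung [11], and conditioning on a small random sample as in [12].

Hardness results for index coding [13] take a side-information graph as input. Here the side information is chosen by the scheme, so those results do not apply. The last step of our reduction follows Gopalan, Nisan and Roughgarden [14], who proved that the mean absolute value of a random signed sum is #P-hard to compute.

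### B. Motivation

**Example 1** (One pair creates two systems). Let $w=8$, $v=9$ and $e=(6,5,5,2)$. Split each content into segments of sizes $3,3,2$, cached by the user sets $\{3,4\}$, $\{2,4\}$ and $\{1\}$. If users $1,\dots,4$ request $A,B,C,D$, send
$$B_{34}\oplus C_{24},\qquad B_1\oplus A'_{24},\qquad C_1\oplus A'_{34},\qquad D_1\oplus(A''_{24},A''_{34}).$$
Here a single prime marks the first two units of a segment and a double prime marks the last unit. Every user decodes.

Users 3 and 4 see two separate systems. The first serves the segment $\{2,4\}$ through the first signal, so its content size and traffic are $(3,3)$. The second serves the segment $\{1\}$ through the last two signals, with sizes $(2,4)$.

In this example the pair $(a,b)=(1,2)$ satisfies $2e_a+e_b=w+v$. The two systems have sizes $(w-e_b,\,v-e_a)$ and $(w-e_a,\,v-e_b)$. We now impose the same relation repeatedly on the total sizes that remain.

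**Definition 3** (Balanced tuple). Let the users be $a_s,b_s$ for $0\le s\le\ell$, so that $K=2\ell+2$. Put $(w_\ell,v_\ell)=(w,v)$ and
$$w_{s-1}=2w_s-e_{a_s}-e_{b_s},\qquad v_{s-1}=2v_s-e_{a_s}-e_{b_s}.$$
The tuple is *balanced* if
$$2e_{a_s}+e_{b_s}=w_s+v_s\quad(0\le s\le\ell),\qquad e_{a_0}=w_0. \tag{1}$$
Its *gaps* are $\gamma_s=e_{a_s}-e_{b_s}$ for $1\le s\le\ell$.

Since $3e_{a_s}=w_s+v_s+\gamma_s$, a balanced tuple is a linear function of $(w,v,\gamma)$.

The following functions will describe how large the gaps can be. Fix weights $c_1,\dots,c_\ell\ge0$. Put $f_0(u)=\max(u,0)/3$, and define $f_s$ implicitly by
$$3f_s(u)=f_{s-1}(u_1)+f_{s-1}(u_2),\qquad u_{1}=\frac u2-c_s-\frac{f_s(u)}2,\quad u_{2}=\frac u2+c_s+\frac{f_s(u)}2. \tag{2}$$
Let $\pi_s=(1+f_s')/2$. All derivatives are right derivatives.

**Lemma 1** (Slopes). Each $f_s$ is well defined, nonnegative, and piecewise linear with finitely many pieces. The function $\pi_s$ is nondecreasing and takes rational values in $[1/2,2/3]$. The maps $u\mapsto u_i$ are increasing bijections of $\mathbb R$, and $u_1\le u_2$. With $p=\pi_s(u)$ and $p_i=\pi_{s-1}(u_i)$,
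$$p=\frac{1+p_1}{3+p_1-p_2},\qquad \frac{du_1}{du}=1-p,\qquad \frac{du_2}{du}=p. \tag{3}$$

*Proof.* By induction, $f_{s-1}$ is nonnegative and 1-Lipschitz. So (2) defines $f_s(u)$ as the fixed point of a contraction that preserves $[0,\infty)$. Increments satisfy
$$3|\Delta f_s|\le\tfrac12|\Delta u-\Delta f_s|+\tfrac12|\Delta u+\Delta f_s|=\max(|\Delta u|,|\Delta f_s|).$$
Thus $f_s$ is $\frac13$-Lipschitz, and $u_1,u_2$ are increasing bijections. Equation (2) is linear between the preimages of the breakpoints of $f_{s-1}$, and differentiating it gives (3). The expression for $p$ increases in both arguments and maps $[1/2,2/3]^2$ into $[1/2,5/9]$. ∎

## IV. Fundamental Bound and Implementation Scheme

### A. Information-theoretical Lower Bound

**Theorem 1** (Bound for balanced tuples). Suppose a balanced tuple is achievable for $R_\infty$, or for $R_{\rm c}(\cdot,N)$ with some $N\ge K$. Then for all $c_1,\dots,c_\ell\ge0$ and all real $x$,
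$$\sum_{s=1}^{\ell}c_s\gamma_s+\frac{v-w}{2}\,x\ \le\ \frac{w+v}{2}\,f_\ell(x). \tag{4}$$

The proof has three steps. Throughout, we scale the tuple so that $w_\ell=1$ and $v_\ell=R$, and we measure entropy in units of $F$ bits.

#### Step 1: Every cache treats the contents almost separately

This step concerns only $R_\infty$. Fix a sequence of schemes with $N\to\infty$ and traffic at most $R+o(1)$. By Fano's inequality, we may take $F$ so large that $H(W_{d_k}|X_d,Z_k)\le1/N$. We pass to subsequences freely. Entropies are conditioned on all random demands and other public random choices, which are independent of the library.

Call user $k$ *flat* if some function $P$ of the library and the public choices satisfies
$$H(P)=o(N),\qquad \frac1N\sum_nH(W_n|Z_k,P)\le e_k+o(1).$$

A *demand law* for a set $A$ of users has the following form. A public random choice fixes a distribution for the requests of the users outside $A$. Demands are then drawn independently. In each demand, the users in $A$ request uniformly, independently of one another and of the rest.

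A *row* is the broadcast for one such demand. Say that $A$ is *$(w,v)$-confined* if, under some demand law, every fixed $\rho>0$ satisfies
$$H(\lceil\rho N\rceil\text{ rows})\le N\min(w,\rho v)+o(N).$$
The set of all users is $(1,R)$-confined.

**Lemma 2** (Removing users). Let $A$ be $(w,v)$-confined. There are numbers $\varphi_k\in[e_k,v]$, for $k\in A$, such that $k$ is flat whenever $\varphi_k=e_k$. Moreover, for distinct $a,b\in A$:

1. $e_a+\varphi_a+e_b\le w+v$.
2. If $2e_a+e_b=w+v$, then $A\setminus\{a,b\}$ is $(2w-e_a-e_b,\ 2v-e_a-\varphi_b)$-confined.
3. If $e_a=w$, then $A\setminus\{a\}$ is $(w,\ v-e_a)$-confined.

*Proof.* Let $P$ consist of $\epsilon_NN$ rows, where $\epsilon_N\to0$ so slowly that $H(P)\le\epsilon_NN(v+o(1))$. The rows are exchangeable, so their successive conditional entropies are nonincreasing. A fresh row therefore has $H(X_d|P)\le v+o(1)$. Define
$$\varphi_k=\lim\frac1N\sum_nH(W_n|Z_k,P).$$
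The sum is at least $H(\mathbf W)-H(Z_k)-H(P)$, so $\varphi_k\ge e_k$. Decodability gives, for a fresh row,
$$0\le H(X_d|P,Z_k,W_{d_k})\le v-\varphi_k+o(1). \tag{5}$$
This proves the first assertion.

Fix $\rho>0$ and an integer $m$. Divide $[N]$ into blocks $D_1,\dots,D_m$ whose sizes differ by at most one, and choose $i,j\in[m]$ independently and uniformly. Define four sets of rows:

- $G$ consists of $\lceil\rho m^2N\rceil$ fresh rows.
- $G_i$ consists of the rows of $G$ with $d_a\in D_i$.
- $Q$ consists of the rows of $G_i$ with $d_b\in D_j$.
- $B$ contains, for each $n$, the first row of $G_i$ with $d_b=n$, if there is one.

Write $\lesssim$ for an inequality whose error, divided by $N$, vanishes when $N\to\infty$ and then $m\to\infty$.

Each user in $A$ requests all but a vanishing fraction of the library in $G$. So does user $b$ in $B$. Since $H(G)\lesssim Nw$ and $H(\mathbf W|Z_k)\ge Ne_k$,
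$$I(G;Z_k)\lesssim N(w-e_k),\qquad H(B|Z_b)\gtrsim Ne_b. \tag{6}$$
Up to a factor $1+o(1)$, the probability that a given row of $G$ lies in $Q$, or in $B$, does not depend on its demand. We may therefore sum (5) over these sets. Revealing $P$ and one block of contents costs only $N/m+o(N)$. Hence, for $k\in\{a,b\}$,
$$H(Q|Z_k)\lesssim\rho N(v-\varphi_k),\qquad H(B|Z_a)\lesssim N(v-\varphi_a). \tag{7}$$

*Part 1.* By (6) and (7),
$$Ne_b\lesssim H(B)=I(B;Z_a)+H(B|Z_a)\lesssim N(w-e_a)+N(v-\varphi_a).$$

*Part 2.* In the same way, $H(B,Q)\lesssim N(w-e_a)+(1+\rho)N(v-e_a)$. Subtracting $H(B,Q|Z_b)\gtrsim Ne_b$ and using the hypothesis gives $I(Q;Z_b)\lesssim\rho N(v-e_a)$. With (7), this yields
$$H(Q)\lesssim\rho N(2v-e_a-\varphi_b). \tag{8}$$

For the other bound, condition on all public choices except $j$. Let $Y$ have the same joint law with $G$ as $(P,Z_a,W_{D_i})$ has, and let $Y$ be conditionally independent of $\mathbf W$ given $G$. By (6) and (5),
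$$I(\mathbf W;Y)=I(G;Y)\lesssim N(w-e_a),\qquad \mathbb E\sum_{d\in Q}H(X_d|Y)\lesssim\rho N(v-e_a). \tag{9}$$
It follows that
$$\sum_nH(W_n|Y,Z_b)\ge H(\mathbf W|Z_b)-I(\mathbf W;Y)\gtrsim N(v-e_a).$$
The number of rows of $G_i$ with $d_b=n$ has mean $\rho m+o(1)$ and standard deviation $O(\sqrt{\rho m})$. For every value of the public choices, $H(W_n|Y,Z_b)$ lies in $[0,1]$ and does not depend on $j$. Averaging over $j$ thus gives
$$\mathbb E\sum_{d\in Q}H(W_{d_b}|Y,Z_b)\gtrsim\rho N(v-e_a).$$
Compare this with (9). Since user $b$ decodes, we get $\mathbb E\sum_{d\in Q}H(X_d|Y,Z_b,W_{d_b})\lesssim0$. Revealing the block $D_j$ then gives $H(Q|Y,Z_b)\lesssim0$. Therefore
$$H(Q)\lesssim I(Q;Z_b)+I(\mathbf W;Y)\lesssim N(2w-e_a-e_b). \tag{10}$$

The set $Q$ is a sample of $\rho N+o(N)$ rows from a demand law for $A\setminus\{a,b\}$, with $(i,j)$ added to the public choice. Let $m\to\infty$ slowly enough with $N$ that (8) and (10) hold with error $o(N)$ for every rational $\rho$. Monotonicity extends them to all $\rho$.

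*Part 3.* Keep each row of $G_i$ independently with probability $1/m$. The resulting set $Q'$ is a sample from a demand law for $A\setminus\{a\}$. It satisfies $H(Q')\le H(G)\lesssim Nw$. By (6), $I(Q';Z_a)\lesssim0$. As in (7), $H(Q'|Z_a)\lesssim\rho N(v-e_a)$. ∎

**Lemma 3** (Flatness). If the tuple is balanced, every user is flat.

*Proof.* Put $A_s=\{a_j,b_j:j\le s\}$. Suppose that $A_s$ is $(w_s,v_s)$-confined, which holds for $s=\ell$. Part 1 of Lemma 2 and (1) show that $a_s$ is flat.

If $s\ge1$, Part 2 shows that $A_{s-1}$ is $(w_{s-1},v_{s-1}-\delta)$-confined, where $\delta=\varphi_{b_s}-e_{b_s}\ge0$. Applying Part 1 to the next pair forces $\delta=0$. So $b_s$ is flat and the induction continues.

For $s=0$, Part 3 shows that $\{b_0\}$ is $(w_0,e_{b_0})$-confined. The first assertion of Lemma 2 then shows that $b_0$ is flat. ∎

#### Step 2: Entropies of request patterns

A *pattern* $\mathcal A$ has finitely many rows and columns. Rows represent broadcasts, and columns represent contents. In each row, the $K$ users request distinct columns.

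Each column is either *open* or *closed*, and closed columns will be conditioned on. Closed columns that nobody requests are ignored. Write $\operatorname{row}\mathcal A$ for the number of rows and $\operatorname{col}\mathcal A$ for the number of open columns.

**Lemma 4** (Pattern entropies). Under either hypothesis of Theorem 1, there are nonnegative functions $h,I_k,J_k$ on isomorphism classes of patterns with the following properties.

- **(P1)** $h=I_k+J_k$ for every $k$, and $h(\mathcal A)\le\min(\operatorname{col}\mathcal A,\ R\operatorname{row}\mathcal A)$.
- **(P2)** Deleting rows does not increase $I_k$.
- **(P3)** Suppose user $k$ requests every column of a set $C$ of open columns, and let $\mathcal A/C$ be the pattern with $C$ closed. Then $J_k(\mathcal A)\ge|C|e_k+J_k(\mathcal A/C)$.
- **(P4)** Taking $m$ disjoint copies of a pattern multiplies each function by $m$.

*Proof.* *Large libraries.* For small $t>0$, map the columns of $\lfloor tN\rfloor$ disjoint copies of $\mathcal A$ into $[N]$ by a uniformly random injection. Let $\mathbf X$ be the corresponding broadcasts. Let $O$ consist of all contents that are not images of open columns. Divide
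$$H(\mathbf X|O),\qquad I(\mathbf X;Z_k|O),\qquad H(\mathbf X|Z_k,O)$$
by $\lfloor tN\rfloor$, and take limits in $N$ along a fixed free ultrafilter. Call the results $h^t,I_k^t,J_k^t$. Properties (P1) and (P2) are immediate.

By Lemma 3, a uniformly random set $S\subseteq[N]$ of any given size has $H(W_S|Z_k)\le|S|e_k+o(N)$. Applying this to the complement gives
$$H(W_S|Z_k,W_{S^c})=H(\mathbf W|Z_k)-H(W_{S^c}|Z_k)\ge|S|e_k-o(N).$$
Take $S$ to be the image of the copies of $C$. User $k$ decodes $W_S$, so the chain rule gives (P3).

One more copy changes each entropy by $O(1)$. Hence the functions are continuous in $t$, and $h^t(m\mathcal A)=m\,h^{mt}(\mathcal A)$. Set
$$h=\lim_{T\to\infty}\frac1T\int_T^{2T}h^{\exp(-\tau)}\,d\tau,$$
again along a fixed free ultrafilter, and define $I_k,J_k$ likewise. This preserves (P1)–(P3). The integrands are bounded, so a shift of $\tau$ by $\log m$ does not change the limit. This gives (P4).

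*Content-wise placement.* Memory sharing over the $N$ cyclic relabelings of the library makes $g_{k,n}=g_k$ independent of $n$, with $H(g_k(W_n))\le q_k$. Assign an independent uniform content to each column.

For each row, run the scheme with demand $(1,\dots,K)$ on a library whose $k$th content is the column requested by user $k$. Fill any remaining positions with fresh closed columns. Let $Z_k$ collect the values of $g_k$ on all columns, and let $O$ be the closed columns. As $F\to\infty$, ultrafilter limits of the same three quantities satisfy (P1)–(P4), by decodability and the independence of the columns. ∎

Call a user *idle* in a pattern if each of its requests is a closed column that occurs in no other request. A pattern has *level $s$* if $a_j$ and $b_j$ are idle for all $j>s$.

We need two operations on patterns.

- To form $\mathcal A^{\downarrow k}$, add one row for each open column. In that row user $k$ requests the column, and all other users request fresh closed columns.
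- If $k$ is idle, form $\mathcal A^{\to k}$ by opening all the columns that $k$ requests.

By (P1)–(P3),
$$I_k(\mathcal A)\le h(\mathcal A^{\downarrow k})-e_k\operatorname{col}\mathcal A,\qquad J_k(\mathcal A)\le h(\mathcal A^{\to k})-e_k\operatorname{row}\mathcal A. \tag{11}$$

When the level $s$ is fixed, abbreviate $(a,b,w,v)=(a_s,b_s,w_s,v_s)$ and put
$$(w^1,v^1)=(w-e_b,\ v-e_a),\qquad (w^2,v^2)=(w-e_a,\ v-e_b).$$
For $s\ge1$, these two vectors sum to $(w_{s-1},v_{s-1})$. By (1),
$$w^1+v^1=w^2+v^2=e_a,\qquad v^1+w^2=e_b. \tag{12}$$

**Lemma 5** (The two smaller systems). Every pattern of level $s$ satisfies
$$h\le\min(w\operatorname{col},\ v\operatorname{row}),\qquad I_a\le w^2\operatorname{col}.$$
If $a$ is idle, it also satisfies $J_a\le v^1\operatorname{row}$. For $s\ge1$, every pattern of level $s-1$ satisfies
$$I_b\le\min(w^1\operatorname{col},\ v^1\operatorname{row}),\qquad J_b\le\min(w^2\operatorname{col},\ v^2\operatorname{row}). \tag{13}$$

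*Proof.* We use downward induction on the bound for $h$, starting from (P1). That bound and (11) give the bounds on $I_a$ and $J_a$. They also give $I_b\le w^1\operatorname{col}$ and $J_b\le v^2\operatorname{row}$.

In particular, $h\le w^2\operatorname{col}+v^1\operatorname{row}$ for patterns of level $s$ in which $a$ is idle. Apply this to $\mathcal A^{\downarrow b}$ and $\mathcal A^{\to b}$ in (11). Since $v^1+w^2=e_b$, we obtain the other two bounds in (13). Adding the bounds on $I_b$ and $J_b$ gives the bound for $h$ at level $s-1$. ∎

**Lemma 6** (Gluing two patterns). For $i=1,2$, let $\mathcal A_i$ have level $s-1$, with $r_i$ rows and $n_i$ open columns. Suppose that
$$r_1+2n_1=2r_2+n_2,\qquad n_1\ge r_2.$$
Then some pattern $\mathcal A$ of level $s$ has $r_1+n_1$ rows and $r_2+n_2$ open columns, and satisfies
$$\begin{aligned}
w\operatorname{col}\mathcal A-h(\mathcal A)&\le[w^1n_1-I_b(\mathcal A_1)]+[w^2n_2-J_b(\mathcal A_2)],\\
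v\operatorname{row}\mathcal A-h(\mathcal A)&\le[v^1r_1-I_b(\mathcal A_1)]+[v^2r_2-J_b(\mathcal A_2)].
\end{aligned} \tag{14}$$

*Proof.* Put $\sigma=n_1-r_2\ge0$, so that $n_2-\sigma=r_1+\sigma$. Take the disjoint union of the two patterns, and identify $\sigma$ open columns of one with $\sigma$ open columns of the other. Let $C$ be the set of the other open columns of $\mathcal A_2$. Add $\sigma$ new rows, whose requests are initially fresh closed columns. Then change the following requests.

- In the rows of $\mathcal A_1$ and the new rows, user $a$ requests the columns of $C$, once each.
- In the rows of $\mathcal A_2$, user $b$ requests the $r_2$ unshared open columns of $\mathcal A_1$, once each.
- In the new rows, user $b$ requests the shared columns, once each.

Call the result $\mathcal A$. It has the stated size and level.

In $\mathcal A/C$, user $b$ requests all $n_1$ open columns. Deleting the rows in which it does so leaves a copy of $\mathcal A_1$. Hence $h(\mathcal A/C)\ge n_1e_b+I_b(\mathcal A_1)$. By (P3), Lemma 5 and (12),
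$$J_a(\mathcal A)\ge|C|e_a+h(\mathcal A/C)-I_a(\mathcal A/C)\ge|C|e_a+n_1v^1+I_b(\mathcal A_1).$$

Keeping only the rows that came from $\mathcal A_2$ turns $\mathcal A$ into $\mathcal A_2^{\to b}$, in which $a$ is idle. By (P2), (11), Lemma 5 and (12),
$$I_a(\mathcal A)\ge h(\mathcal A_2^{\to b})-J_a(\mathcal A_2^{\to b})\ge r_2w^2+J_b(\mathcal A_2).$$

Adding the two bounds gives
$$h(\mathcal A)\ge|C|e_a+n_1v^1+r_2w^2+I_b(\mathcal A_1)+J_b(\mathcal A_2).$$
Both lines of (14) are rearrangements of this inequality. To see this, use (12) together with $|C|+n_1=\operatorname{col}\mathcal A$ and $|C|+r_2=\operatorname{row}\mathcal A$. ∎

#### Step 3: Summing over patterns

*Proof of Theorem 1.* By (P4), we may scale patterns by positive rationals. We define patterns $\mathcal A_s(u)$ of level $s$, with $\pi_s(u)$ open columns and $1-\pi_s(u)$ rows.

For $u<0$, let $\mathcal A_0(u)$ be $\frac12$ times a single row in which only $a_0$ requests an open column. For $u\ge0$, let it be $\frac13$ times a single row in which only $a_0$ and $b_0$ do so.

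For $s\ge1$, use the notation of Lemma 1 and glue $(1-p)\mathcal A_{s-1}(u_1)$ to $p\,\mathcal A_{s-1}(u_2)$. The hypotheses of Lemma 6 hold because (3) gives
$$(1-p)(1+p_1)=p(2-p_2),\qquad (1-p)p_1-p(1-p_2)=\frac{p_1+p_2-1}{3+p_1-p_2}\ge0.$$
The glued pattern has $1-p$ rows and $p$ open columns. We choose it to be piecewise constant in $u$.

Define
$$\Delta_s(x)=\int_{-\infty}^x\big[w_s\pi_s(u)-h(\mathcal A_s(u))\big]du+\int_x^\infty\big[v_s(1-\pi_s(u))-h(\mathcal A_s(u))\big]du .$$
Both integrands are nonnegative by Lemma 5. It therefore suffices to prove
$$\Delta_s(x)\le\frac{w_s+v_s}2f_s(x)+\frac{w_s-v_s}2x-\sum_{j\le s}c_j\gamma_j. \tag{15}$$

Let $s=0$. By (P3), a row in which only $a_0$ requests an open column has $h\ge e_{a_0}=w_0$. Lemma 5 gives $I_{a_0}=0$ at level 0. So, by two applications of (P3), a row in which both $a_0$ and $b_0$ request open columns has $h\ge e_{a_0}+e_{b_0}=v_0$. Thus $\Delta_0(0)=0$. Moving the dividing point from $0$ to $x$ adds $\int_0^x[w_0\pi_0-v_0(1-\pi_0)]\,du$, which proves (15) for $s=0$.

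Now let $s\ge1$. Define $\Delta^1$ and $\Delta^2$ like $\Delta_{s-1}$, on the same patterns, but replace $(w_{s-1},v_{s-1},h)$ by $(w^1,v^1,I_b)$ and $(w^2,v^2,J_b)$, respectively. Their integrands are nonnegative by (13). Also $\Delta^1+\Delta^2=\Delta_{s-1}$, which is finite by induction. By (12),
$$\Delta^i(y)=\Delta^i(0)+\frac{e_a}2\big(f_{s-1}(y)-f_{s-1}(0)\big)+\frac{w^i-v^i}2\,y .$$

Integrate the first line of (14) over $u<x$ and the second over $u>x$. By (3), the scaling factors $1-p$ and $p$ are exactly the Jacobians of $u_1$ and $u_2$. Hence
$$\Delta_s(x)\le\Delta^1(x_1)+\Delta^2(x_2),$$
where $x_1,x_2$ are given by (2). Since $w_{s-1}+v_{s-1}=2e_a$, the induction hypothesis gives $\Delta_{s-1}(0)\le e_af_{s-1}(0)-\sum_{j<s}c_j\gamma_j$. Therefore
$$\begin{aligned}
\Delta_s(x)+\sum_{j<s}c_j\gamma_j&\le\frac{3e_a}2f_s(x)+\frac{3e_a-2v}2x_1+\frac{2w-3e_a}2x_2\\
&=\frac{w+v}2f_s(x)+\frac{w-v}2x-c_s(3e_a-w-v).
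\end{aligned}$$
The last bracket equals $\gamma_s$, which proves (15). ∎

### B. Coded Caching Scheme

**Theorem 2** (Tightness). For all $c_1,\dots,c_\ell\ge0$ and all real $x$, some balanced tuple with $\gamma\ge0$ and $1\le v/w\le2$ meets (4) with equality. It is achievable for every $N$ by uncoded placement and XOR delivery.

We describe a scheme by two nonnegative measures $\mathbf w,\mathbf v$ on sets of users. Each content has a segment of size $\mathbf w(S)$ that is cached exactly by $S$. The server sends a signal of length $\mathbf v(T)$ for each set $T$.

For each user $k$, every segment $S\not\ni k$ must be distributed among signals $T$ with $k\in T\subseteq S\cup\{k\}$. At most $\mathbf v(T)$ may be assigned to $T$ on behalf of $k$. The signal for $T$ is the XOR, over $k\in T$, of the assigned bits of $W_{d_k}$. Each member of $T$ has cached the other summands and so decodes. Rounding the lengths costs $o(F)$ bits.

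A scheme is *normalized* if its content size and traffic are $1-p$ and $p$. A *transfer* from one scheme to another is a flow from the first scheme's $\mathbf w$ to the second scheme's $\mathbf v$. It uses only pairs $S\supseteq T$ and respects both measures as capacities.

**Lemma 7** (Joining two schemes). Let $(\mathbf w_i,\mathbf v_i)$, for $i=1,2$, be normalized schemes on a user set $U$, with traffic $p_1\le p_2$. Suppose there is a transfer of mass $p_2-p_1$ from the first to the second. Then there is a scheme on $U\cup\{a,b\}$ with
$$w=2-p_2,\qquad v=1+p_1,\qquad e_a=1,\qquad e_b=1+p_1-p_2 .$$
For a user in $U$, the uncached amount is the sum of its amounts in the two schemes.

*Proof.* Write $\delta_S$ for a unit mass at $S$. Write $k\cup\mu$ for the measure $\mu$ with $k$ added to every set. Take
$$\mathbf w=p_1\delta_U+(b\cup\mathbf w_1)+(a\cup\mathbf w_2),\qquad \mathbf v=(1-p_2)\delta_{\{a,b\}}+(b\cup\mathbf v_1)+(a\cup\mathbf v_2).$$
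The users in $U$ keep their assignments from the two given schemes.

For user $b$, assign $p_1\delta_U$ to $b\cup\mathbf v_1$, and assign $a\cup\mathbf w_2$ to the signal $\{a,b\}$.

For user $a$, use the transfer to assign mass $p_2-p_1$ of $b\cup\mathbf w_1$ to $a\cup\mathbf v_2$. Assign its remaining mass $1-p_2$ to the signal $\{a,b\}$. This leaves capacity $p_1$ in $a\cup\mathbf v_2$, which takes $p_1\delta_U$. ∎

If both schemes are balanced, so is their join. Indeed, $2e_a+e_b=w+v$, and
$$(2w-e_a-e_b,\ 2v-e_a-e_b)=(2-p_1-p_2,\ p_1+p_2)$$
is the sum of the two given size vectors. The new gap is $p_2-p_1\ge0$.

*Proof of Theorem 2.* We construct normalized balanced schemes $\mathcal S_s(u)$ with traffic $\pi_s(u)$ and two further properties:

- **(a)** For $u\le\hat u$, there is a transfer of mass $\pi_s(\hat u)-\pi_s(u)$ from $\mathcal S_s(u)$ to $\mathcal S_s(\hat u)$.
- **(b)** $\sum_{j\le s}c_j\gamma_j+u\,(\pi_s(u)-\frac12)=\frac12f_s(u)$.

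For $s=0$, take
$$(\mathbf w,\mathbf v)=\begin{cases}\big(\tfrac12\delta_{\{b_0\}},\ \tfrac12\delta_{\{a_0\}}\big),&u<0,\\[2pt] \big(\tfrac13\delta_\emptyset,\ \tfrac13\delta_{\{a_0\}}+\tfrac13\delta_{\{b_0\}}\big),&u\ge0.\end{cases}$$
The pair $S=T=\{b_0\}$ carries the required transfer of mass $1/6$. Property (b) is immediate.

For $s\ge1$, join $\mathcal S_{s-1}(u_1)$ and $\mathcal S_{s-1}(u_2)$. This is allowed by (a), since $u_1\le u_2$. Divide all sizes by $w+v=3+p_1-p_2\le3$. By (3), the traffic becomes $\pi_s(u)$.

To prove (a), let $\hat u\ge u$ and mark the corresponding objects with hats. By induction, we can transfer mass $\hat p_1-p_1$ from $b\cup\mathbf w_1$ to $b\cup\hat{\mathbf v}_1$. We can also transfer mass $\hat p_2-p_2$ from $a\cup\mathbf w_2$ to $a\cup\hat{\mathbf v}_2$. One third of these flows remains feasible after normalization. This is enough, because $p=y/(y+z)$ with $y=1+p_1$ and $z=2-p_2$ in $[1,2]$, so both partial derivatives of $p$ are at most $1/4$ in absolute value.

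To prove (b), evaluate its left side before normalization. By induction and (2), it equals
$$c_s(p_2-p_1)+\sum_{i=1}^2\Big[\tfrac12f_{s-1}(u_i)-u_i\big(p_i-\tfrac12\big)\Big]+\tfrac u2(p_1+p_2-1)=\tfrac12(3+p_1-p_2)f_s(u).$$
The scheme $\mathcal S_\ell(x)$ now proves the theorem. ∎

### C. Discussion

Theorems 1 and 2 determine exactly the largest weighted sum of gaps among achievable balanced tuples. The value is the same for uncoded placement with XOR delivery as for arbitrary schemes on a large library. The cache sizes themselves remove the benefit of coding across contents, because the equalities (1) force every cache to be flat.

Each pair of users makes two calls to the preceding function in (2). Thus $f_\ell$ aggregates $2^\ell$ values of $f_0$. The next section shows that this cost cannot in general be avoided unless #P problems are easy.

## V. Theoretical Analysis

### A. Embedding a Counting Problem

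The problem #PARTITION takes positive integers $z_1,\dots,z_n$ in binary. It asks for the number $\nu$ of vectors $\sigma\in\{\pm1\}^n$ with $\sum_j\sigma_jz_j=0$. It is #P-hard; see [14].

Put $M=2^{n+1}\max_jz_j$. Let $T\ge0$ be the least integer for which $\varepsilon=3^{-T-1}$ satisfies $16\cdot3^nM\varepsilon\le1$. Choose
$$\ell=T+n,\qquad c_1=\dots=c_T=0,\qquad c_{T+j}=2^{j-1}z_j. \tag{16}$$
Both $\ell$ and the bit lengths of the weights are polynomial in the input length.

**Lemma 8** (A second difference counts partitions). With the weights (16),
$$\Big|f_\ell(2^n)-2f_\ell(0)+f_\ell(-2^n)-\varepsilon3^{-n}\nu\Big|\le\tfrac14\varepsilon3^{-n}.$$

*Proof.* Write $y_+=\max(y,0)$. Substitution in (2) shows that each of the first $T$ steps divides the function by 3. So $f_T(u)=\varepsilon u_+$. Define
$$g_0=f_T,\qquad 3g_j(u)=g_{j-1}(u/2-c_{T+j})+g_{j-1}(u/2+c_{T+j}).$$
Each $g_j$ is $\varepsilon$-Lipschitz. We claim that, on $[-M,M]$,
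$$0\le f_{T+j}\le\varepsilon M,\qquad |f_{T+j}-g_j|\le\varepsilon^2M.$$
This holds for $j=0$; assume it for $j-1$. If $|u|\le M$ and $0\le y\le\varepsilon M$, then $u/2\pm(c_{T+j}+y/2)$ lies in $[-M,M]$, because $c_{T+j}\le M/4$. So the contraction that defines $f_{T+j}(u)$ preserves $[0,\varepsilon M]$. This gives the first bound. The new error is at most $\frac23(\varepsilon^2M+\varepsilon\cdot\varepsilon M/2)=\varepsilon^2M$, which gives the second.

Unrolling the definition of $g_n$ yields
$$g_n(2^ny)=\varepsilon3^{-n}\sum_{\sigma\in\{\pm1\}^n}\Big(y+\sum_j\sigma_jz_j\Big)_+ .$$
For an integer $t$, the quantity $(t+1)_+-2t_++(t-1)_+$ is 1 if $t=0$ and is 0 otherwise. So the second difference of $g_n$ is $\varepsilon3^{-n}\nu$. Replacing $g_n$ by $f_\ell$ changes it by at most $4\varepsilon^2M\le\frac14\varepsilon3^{-n}$. ∎

### B. Hardness of the Trade-off

**Theorem 3** (Main theorem). The trade-off problem for $R_\infty(q)$ is #P-hard under polynomial-time Turing reductions. So are the trade-off problems for $R_{\rm c}(q,K)$ and $R_{\rm u}(q,K)$.

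*Proof.* We use the following consequence of [15, Corollary 4.3.11]. Suppose a convex body is given by a weak membership oracle, a rational ball inside it, and a rational ball containing it. Then the maximum of a rational linear function over the body can be approximated within $\delta$. The time and the number of oracle calls are polynomial in the dimension, the encoding lengths and $\log(1/\delta)$.

Fix one of the three versions, and take $\ell$ and $c$ from (16). Each point $(\xi,\gamma)\in[0,1/6]\times[0,1]^\ell$ determines numbers $e_k$ through Definition 3, with
$$w=\tfrac12-\xi,\qquad v=\tfrac12+\xi.$$
Let $\mathcal C$ be the set of points for which all $e_k$ lie in $[0,w]$ and the tuple is achievable. This set is convex and bounded. Membership of a rational point is decided by at most one call to the trade-off problem, with $K=2\ell+2$ users. This provides a weak membership oracle for the closure of $\mathcal C$.

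To find an inner ball, consider the schemes of Section IV-B with all weights zero. The schemes $\mathcal S_\ell(-1)$ and $\mathcal S_\ell(1)$ give two distinct points of $\mathcal C$ with $\gamma=0$. For each $s$, join $\mathcal S_{s-1}(-1)$ to $\mathcal S_{s-1}(1)$. At every later level, join the normalized result to itself. This gives a point of $\mathcal C$ at which only the gap $\gamma_s$ is nonzero. These $\ell+2$ points are affinely independent, and their coordinates can be computed in polynomial time. Their simplex supplies the required ball.

Return to the weights (16). Theorems 1 and 2 give, in each version,
$$\max_{(\xi,\gamma)\in\mathcal C}\Big(x\xi+\sum_sc_s\gamma_s\Big)=\tfrac12f_\ell(x).$$
We can therefore compute $f_\ell(0)$ and $f_\ell(\pm2^n)$ within $\varepsilon3^{-n}/20$, using polynomially many oracle calls. By Lemma 8, their second difference, divided by $\varepsilon3^{-n}$, is within $\frac14+\frac15<\frac12$ of $\nu$. Rounding recovers $\nu$. ∎

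**Corollary 1** (No efficient exact formula). Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, none of $R_\infty(q)$, $R_{\rm c}(q,K)$ and $R_{\rm u}(q,K)$ can be computed exactly, as a rational number, in polynomial time. In particular, none is the value of a linear program that can be constructed from $q$ in polynomial time.

## VI. Conclusion and Open Problems

Unequal cache sizes alone make the exact coded caching trade-off #P-hard. We proved this over all schemes in the large-library limit, and for $N=K$ under uncoded or content-wise placement. Unless #P problems are easy, the closed forms known for a few users and for extreme total memory have no efficiently computable extension to all cache sizes.

The following questions remain open.

- Is $R^*(q,N)$ hard over all schemes when a finite $N$ is part of the input? Lemma 2 uses $N\to\infty$.
- Can the optimum be approximated within a factor $1+\delta$ in polynomial time? Our reduction uses exponentially fine differences between cache sizes.
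- Is $R_\infty$ tractable when the number of distinct cache sizes is bounded?

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] S. Wang, W. Li, X. Tian and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123, 2015.

[3] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[5] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[6] A. M. Ibrahim, A. A. Zewail and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187, 2018.

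[7] D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang and D. Gündüz, "Coded caching with heterogeneous cache sizes and link qualities: The two-user case," arXiv:1802.02706, 2018.

[8] B. Asadi, L. Ong and S. J. Johnson, "Centralized caching with unequal cache sizes," arXiv:1803.06807, 2018.

[9] A. M. Daniel and W. Yu, "Optimization of heterogeneous coded caching," arXiv:1708.04322, 2017.

[10] M. Mohammadi Amiri, Q. Yang and D. Gündüz, "Decentralized caching and coded delivery with distinct cache capacities," arXiv:1611.01579, 2016.

[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[13] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

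[14] P. Gopalan, N. Nisan and T. Roughgarden, "Public projects, Boolean functions, and the borders of Border's theorem," in *Proc. ACM EC*, 2015.

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
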